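# The Probability Flow of a Diffusion Model Attains 63% of the Optimal Transport Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a Diffusion Model (DM) couples Gaussian noise with data and is often identified with Optimal Transport (OT). The identification is false in general, and the known counterexamples do not say how much of it survives. We measure a coupling by its *gain*: the quadratic cost it saves over the coupling used in training, where noise and data are independent. We prove that the probability flow attains at least 0.63 times the gain of OT, in every dimension and for every data distribution with finite second moment. The main step bounds the gain below by the spectra of the posterior covariances, with equality for all Gaussian data. Both gains are then compared with the integrated denoising error, a comparison in which no constant above $2/\pi=0.6366\ldots$ is possible. A fraction $1/2$ is attained on every time interval, and by every sampler that alternates OT maps with pieces of the flow. This includes samplers that remove the prior mismatch with an OT map.

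## 1. Introduction

DMs generate data by reversing a noising process. In the deterministic version, the probability flow ODE carries a Gaussian seed to a sample (Song et al., 2021). The resulting map is numerically very close to the OT map (Khrulkov et al., 2022), and this resemblance now guides the design of samplers. Wang et al. (2024) replace the noisiest part of the flow by an OT map, which removes the mismatch between the Gaussian prior and the forward terminal law. They argue that the two pieces fit together because the flow of a finite dataset is itself a dynamic OT.

That premise is established only in special cases. The result of Zhang et al. (2023) on which it rests assumes that all samples lie on one line. For general data the flow is not optimal (Lavenant & Santambrogio, 2022). The remaining question is quantitative: can the flow lose almost all the benefit of OT on complicated, high-dimensional data?

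A ratio of transport costs cannot answer this. For a normalized dataset of the size and dimension of CIFAR-10, even the independent coupling costs less than 1.1 times the optimum (Section 4.2). Most of the cost consists of second moments, which no coupling can change. We therefore study the part that depends on the coupling, the correlation $\mathbb E\langle\text{seed},\text{sample}\rangle$. Table 1 summarizes what is known about it.

**Table 1.** Fraction of the OT gain attained by the probability flow.

| Work | Data | Fraction |
|---|---|---|
| Khrulkov et al. (2022) | Gaussian | $1$ |
| Zhang et al. (2023) | collinear samples, finite intervals | $1$ |
| Lavenant & Santambrogio (2022) | a smooth counterexample | $<1$ |
| Liu et al. (2023) | general | $\ge 0$ |
| This paper, any time interval | finite second moment | $\ge 1/2$ |
| This paper, from pure noise | finite second moment | $\ge 0.63$ |

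Our contributions are as follows.

- We prove that the flow attains a universal fraction 0.63 of the optimal gain (Theorem 3.1). No smoothness, convexity or separation of the data is assumed.
- We give a lower bound on the gain that involves only the posterior covariance at each noise level and is exact for Gaussian data (Theorem 3.3).
- We obtain a fraction $1/2$ on every interval and for all hybrids of OT and flow (Theorem 3.6). This gives a guarantee for the idealized sampler of Wang et al. (Corollary 3.8). We also give explicit approximate heights for the semi-discrete OT problem (Corollary 3.9).

All proofs are in the appendices.

## 2. Preliminaries and Related Works

### 2.1. Diffusion Models and Probability Flow

Let $X\sim\mu$ be a random vector in $\mathbb R^n$ with $\mathbb E|X|^2<\infty$, and let $Z\sim\gamma=\mathcal N(0,I)$ be independent of it. The forward SDE $dx=-f(t)x\,dt+g(t)\,dW_t$ has the marginals of $\alpha_t(X+\sigma_tZ)$, where $\alpha_t=e^{-\int_0^tf}$ and $\sigma_t^2=\int_0^tg^2/\alpha^2$. We divide by $\alpha_t\sigma_t$ and use $s=1/\sigma_t$ as time. Set

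$$Y_s=sX+Z\sim\nu_s,\qquad m_s(y)=\mathbb E[X\mid Y_s=y],\qquad A_s(y)=s^2\operatorname{Cov}(X\mid Y_s=y),$$

and $\operatorname{mmse}(s)=\mathbb E|X-m_s(Y_s)|^2$. Thus $s^2$ is the signal-to-noise ratio (SNR), and $s=0$ is pure noise. For every schedule, the probability flow ODE becomes

$$\frac{dU_s}{ds}=m_s(U_s),\qquad U_s\sim\nu_s. \tag{1}$$

The seed $U_0=\lim_{s\to0}U_s\sim\gamma$ and the sample $U_\infty=\lim_{s\to\infty}U_s/s\sim\mu$ exist as limits in $L^2$ (Appendix A).

### 2.2. Optimal Transport and Transport Gain

For $0\le r<S<\infty$, the **gain** of a coupling $(U,V)$ of $\nu_r$ and $\nu_S$ is

$$\Gamma(U,V)=\frac{\mathbb E|Y_r-Y_S|^2-\mathbb E|U-V|^2}{2S}=\frac{\mathbb E\langle U,V\rangle-\mathbb E\langle Y_r,Y_S\rangle}{S}.$$

For $S=\infty$ we take $V\sim\mu$ and put $\Gamma(U,V)=\mathbb E\langle U,V\rangle-\mathbb E\langle Y_r,X\rangle$.

Write $\Gamma_{\rm pf}(r,S)$ for the gain of $(U_r,U_S)$. Write $\Gamma_{\rm ot}(r,S)$ for the largest possible gain, which is attained by quadratic OT. Rescaling either endpoint multiplies all savings by the same factor, so the ratio of these gains is the same in the original coordinates.

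We omit the arguments when $(r,S)=(0,\infty)$. Then

$$\Gamma_{\rm pf}=\mathbb E\langle U_0,U_\infty\rangle,\qquad \Gamma_{\rm ot}=\tfrac12\big(n+\mathbb E|X|^2-\mathcal W_2^2(\mu,\gamma)\big).$$

### 2.3. Related Works

**Probability flow and OT.** The flow map was introduced by Kim & Milman (2012). Tanana (2021) and Lavenant & Santambrogio (2022) showed that it can differ from the Brenier map. For recent comparisons, see Pierret et al. (2026), Han & Lee (2026) and Biroli & Mézard (2026). Liu et al. (2023) proved that passing from a linear interpolation to its flow does not increase convex costs, which gives $\Gamma_{\rm pf}\ge0$. Theorem 3.6 uses their Jensen argument, retaining the conditional variance. We know of no earlier positive universal lower bound on $\Gamma_{\rm pf}/\Gamma_{\rm ot}$.

**Integrated MMSE.** Zadik (2026) used $\int_0^\infty\operatorname{mmse}$ to prove the majorizing measure theorem. Liu (2026) relates maximal Gaussian correlation to a rate–distortion integral. The preprints [P1, P2] compare $\int_0^\infty\operatorname{mmse}$ with $\Gamma_{\rm ot}$, and [P2] determines the optimal constants. We therefore claim no novelty for Lemma 3.2 on $(0,\infty)$. The lower bounds in these works concern the best coupling or the maximum of the Gaussian process. Ours concern the particular coupling that a DM computes.

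## 3. Approximate Optimality of the Probability Flow

### 3.1. Methodology

We compare both gains with the integrated denoising error

$$M(r,S)=\int_r^S\Big(1-\frac sS\Big)\operatorname{mmse}(s)\,ds,$$

where $s/\infty=0$. Let $K_{r,s}$ be the Jacobian of the map $U_s\mapsto U_r$. For $r>0$ we will show that

$$\Gamma_{\rm pf}(r,S)=\int_r^S\mathbb E\operatorname{tr}(I-K_{r,s})\,\frac{ds}{s^2}. \tag{2}$$

The matrix $K_{r,s}$ is a time-ordered exponential of the matrices $-A_s/s$, which need not commute. A direction that is already strongly contracted contributes little further gain, although it still contributes to $M$.

We control this loss in two steps. First, a scalar inequality for each singular value of $K_{r,s}$ removes the dependence on the history of the trajectory. Second, the martingale structure of posterior covariances restricts how their eigenvalues can be distributed.

The two steps meet in the function

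$$\lambda(a)=\int_0^{\min(a,1)}\sqrt{\frac{1-\sqrt b}{1+\sqrt b}}\,db,\qquad a\ge0.$$

It is concave and $C^1$, with $\lambda'(0)=1$. For $0\le\theta\le\pi/2$,

$$\lambda(\sin^2\theta)=2(1-\cos\theta)-\theta+\sin\theta\cos\theta. \tag{3}$$

Define

$$\Lambda(r,S)=\int_r^S\Big(1-\frac sS\Big)\,\mathbb E\operatorname{tr}\lambda\big(A_s(Y_s)\big)\,\frac{ds}{s^2}.$$

### 3.2. Theoretical Analysis

Throughout, $n$ is arbitrary and $\mu$ has finite second moment.

**From noise to data.** The main result also allows the sampler to stop early.

**Theorem 3.1** (Proof in Appendix B.4). *For every $0<S\le\infty$,*

$$0.63\,M(0,S)\le\Gamma_{\rm pf}(0,S)\le\Gamma_{\rm ot}(0,S)\le M(0,S).$$

*In particular,*

$$\mathbb E\langle U_0,U_\infty\rangle\ \ge\ 0.63\max_{U\sim\gamma,\ V\sim\mu}\mathbb E\langle U,V\rangle .$$

It follows from three estimates, each valid for $0\le r<S\le\infty$.

**Lemma 3.2** (Proof in Appendix B.1). $\Gamma_{\rm ot}(r,S)\le M(r,S)$.

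**Theorem 3.3** (Proof in Appendix B.2). *We have $\Gamma_{\rm pf}(r,S)\ge\Lambda(r,S)$. On $(0,\infty)$, equality holds for every Gaussian $\mu$.*

**Lemma 3.4** (Proof in Appendix B.3). $\Lambda(r,S)\ge0.63\,M(r,S)-0.37\,r\operatorname{mmse}(r)$.

**Remark 3.5.** The last term is due to a non-zero terminal SNR and vanishes at $r=0$. The first two estimates also give the data-dependent bound $\Gamma_{\rm ot}-\Gamma_{\rm pf}\le M-\Lambda$. Replacing $\lambda(a)$ by $a$ turns $\Lambda$ into $M$, and $\lambda(a)/a\to1$ as $a\to0$. So the flow is nearly optimal whenever most of $M$ comes from small eigenvalues of $A_s$.

**Arbitrary intervals.** Fix a grid $r=s_0<\dots<s_J=S\le\infty$. Let $V_j\sim\nu_{s_j}$ be random vectors on one probability space, with $V_J\sim\mu$ if $S=\infty$. We call $(V_0,V_J)$ a *hybrid coupling* if each pair $(V_{j-1},V_j)$ is either a flow coupling or an OT coupling.

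**Theorem 3.6** (Proof in Appendix B.5). *Every hybrid coupling, and in particular the flow itself, satisfies*

$$\Gamma(V_0,V_J)\ge\frac12\Big(1-\frac rS\Big)\int_r^S\operatorname{mmse}(s)\,ds\ge\frac12\,\Gamma_{\rm ot}(r,S).$$

The same argument shows that each linear feature of the seed is positively correlated with that feature of the sample.

**Corollary 3.7** (Proof in Appendix B.5). *For every unit vector $e$,*

$$\mathbb E\big[\langle e,U_0\rangle\langle e,U_\infty\rangle\big]\ge\frac12\int_0^\infty\mathbb E\operatorname{Var}\big(\langle e,X\rangle\mid Y_s\big)\,ds.$$

*The right side is positive unless $\langle e,X\rangle$ is almost surely constant.*

### 3.3. Applied to OT-Based Prior Error Elimination

Consider the sampler of Wang et al. (2024) with an exact score and an exact OT map. It sends $\gamma$ to the forward marginal at time $T$ by OT, and then follows the probability flow. Let $\Gamma_T$ be the gain of its seed–sample coupling.

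**Corollary 3.8** (Proof in Appendix B.6). *For every $T>0$, $\Gamma_T\ge\frac12\Gamma_{\rm ot}$. If $\mu$ is supported on $N$ points, then also*

$$\Gamma_T\ge\Gamma_{\rm ot}-\sigma_T\log N.$$

Now let $\mu=\sum_{i=1}^N\mu_i\delta_{x_i}$, with distinct points and positive weights. Semi-discrete OT is computed by minimizing over heights $h$ the dual objective

$$D(h)=\mathbb E\max_i\{\langle Z,x_i\rangle+h_i\}-\sum_i\mu_ih_i .$$

The forward process supplies approximately optimal heights without any optimization.

**Corollary 3.9** (Proof in Appendix B.6). *The heights*

$$h_i=-\int_0^\infty\mathrm{KL}\big(\mathcal N(sx_i,I)\,\|\,\nu_s\big)\,\frac{ds}{s^2}$$

*are finite and satisfy $0.63\,D(h)\le\Gamma_{\rm pf}\le\Gamma_{\rm ot}\le D(h)$.*

### 3.4. Extended Discussion

**Maximizing a Gaussian process.** Let $\mathcal X\subset\mathbb R^n$ be finite, and let $\mu$ be the law of the maximizer of $x\mapsto\langle Z,x\rangle$ on $\mathcal X$. Then $\Gamma_{\rm ot}=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle$. By Theorem 3.1, the diffusion sampler for $\mu$ selects a point whose expected value is at least 63% of the expected maximum. If a group of orthogonal maps acts transitively on $\mathcal X$, then $\mu$ is uniform.

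**What is not proved.** We do not determine the best constants. The best universal constant in $\Gamma_{\rm pf}\ge cM$ lies in $[0.63,\,2/\pi]$, by Section 4.1. The best constant in $\Gamma_{\rm pf}\ge c\,\Gamma_{\rm ot}$ is below 1 by the counterexample of Lavenant and Santambrogio, but it may be much larger than 0.63. Score error and time discretization are not treated.

## 4. Examples

### 4.1. Gaussian Data

Let $\mu$ be Gaussian with covariance eigenvalues $v_i^2$. Then $\operatorname{mmse}(s)=\sum_iv_i^2/(1+s^2v_i^2)$, and

$$\Lambda=\Gamma_{\rm pf}=\Gamma_{\rm ot}=\sum_iv_i,\qquad M=\frac\pi2\sum_iv_i .$$

Hence the constant in the first inequality of Theorem 3.1 cannot be raised by as much as $0.007$.

### 4.2. Cost Versus Gain

Suppose $\mu$ is supported on $N$ points and $\mathbb E|X|^2=n$. A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to $\gamma$. So every coupling of $U\sim\gamma$ and $V\sim\mu$ satisfies $\mathbb E|\mathbb E[U\mid V]|^2\le2\log N$, and hence

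$$|\mathbb E\langle U,V\rangle|\le\sqrt{2n\log N}.$$

For $n=3072$ and $N=50000$, the cost of every coupling lies within 8.4% of $2n$. A bound on the cost ratio by a constant above 1.1 would thus not distinguish the flow from a sampler that ignores its seed.

### 4.3. Anisotropic Priors

Theorem 3.1 depends on the isotropy of the prior. In $\mathbb R^2$, take noise $\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1,\kappa)$, and data $\mathcal N(0,uu^\top)$ with $u=(1,1)/\sqrt2$.

Equation (1) commutes with invertible linear changes of variables. Whitening the noise shows that the flow sends $z$ to $u\,(u^\top\Sigma^{-1}z)/(u^\top\Sigma^{-1}u)^{1/2}$. Its gain is $(u^\top\Sigma^{-1}u)^{-1/2}$, while the optimal gain is $(u^\top\Sigma u)^{1/2}$. The ratio is $2\sqrt\kappa/(1+\kappa)$, which tends to zero as $\kappa\to\infty$.

## 5. Conclusion

The probability flow is not an OT map, but it always obtains a fixed share of the saving that OT offers. The share is at least 63% from pure noise and at least one half on any interval, whatever the dimension and the data. The second guarantee persists when parts of the flow are replaced by OT maps. It remains open whether $\Gamma_{\rm pf}\ge(2/\pi)M$ always holds, and what the worst value of $\Gamma_{\rm pf}/\Gamma_{\rm ot}$ is.

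## Appendix A. Standard Facts

**(F1) Posterior moments.** For $s>0$, the posterior of $X$ given $Y_s=y$ is proportional to $e^{s\langle x,y\rangle-s^2|x|^2/2}\mu(dx)$. Hence $m_s(y)$ is smooth in $(s,y)$, and $Dm_s=A_s/s\succeq0$. Put $N_s(y)=y-sm_s(y)=\mathbb E[Z\mid Y_s=y]$. Then

$$\mathbb E|m_s(Y_s)|^2=\mathbb E|X|^2-\operatorname{mmse}(s),\qquad \mathbb E|N_s(Y_s)|^2\le n,\qquad \mathbb E\operatorname{tr}A_s(Y_s)=s^2\operatorname{mmse}(s).$$

Since $A_s(Y_s)=\operatorname{Cov}(Z\mid Y_s)$, each of its moments is bounded uniformly in $s$. Also $\operatorname{mmse}(s)\le\min(\mathbb E|X|^2,n/s^2)$, so $M<\infty$.

**(F2) I–MMSE** (Guo et al., 2005). Let $\mathcal I(s)$ be the mutual information between $X$ and $Y_s$, and let $H$ denote differential entropy. Then

$$\mathcal I(s)=H(\nu_s)-H(\gamma)=\int_0^sq\operatorname{mmse}(q)\,dq.$$

By Fubini's theorem,

$$M(r,S)=\int_r^S\big(\mathcal I(s)-\mathcal I(r)\big)\frac{ds}{s^2}. \tag{4}$$

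**(F3) OT maps** (Brenier, 1991; McCann, 1997). Between densities $\rho,\rho'$ with finite second moments, the optimal coupling is given by $\nabla u$ for a convex function $u$. Its Alexandrov Hessian satisfies $\rho=\rho'(\nabla u)\det\nabla^2u$, $\rho$-almost everywhere. The distributional Laplacian of $u$ dominates $\operatorname{tr}\nabla^2u$.

**(F4) Filtering.** Let $\xi_t=tX+B_t$, where $B$ is an independent Brownian motion, and let $\mathcal F_t$ be the filtration of $\xi$. The posterior given $\mathcal F_t$ depends only on $\xi_t$. Its mean $b_t$ and covariance $C_t$ satisfy $db_t=C_t\,dW_t$ for an $\mathcal F_t$-Brownian motion $W$. This is the classical filtering equation, which also underlies stochastic localization (Eldan, 2013).

**Construction of the flow.** We use Proposition 8.1.8 of Ambrosio et al. (2008). Suppose a narrowly continuous curve of probability measures solves the continuity equation on a compact time interval. Suppose the velocity is locally bounded and locally Lipschitz in space, uniformly in time, and is integrable against the curve. Then almost every trajectory exists on the whole interval, and the flow transports the measures.

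Since $\partial_sY_s=X$, the curve $\nu_s$ solves the continuity equation with velocity $m_s$. By (F1), the proposition applies on compact subintervals of $(0,\infty)$, in both time directions. Starting from $U_1\sim\nu_1$ gives (1) on $(0,\infty)$. Moreover,

$$\|U_s'\|_{L^2}\le\|X\|_{L^2},\qquad (U_s/s)'=-N_s(U_s)/s^2. \tag{5}$$

So $U_0$ and $U_\infty$ exist in $L^2$, and $\Gamma_{\rm pf}(r,S)$ is continuous as $r\to0$ and as $S\to\infty$. The same holds for $\Gamma_{\rm ot}$, because maximal correlation is continuous in $\mathcal W_2$. It holds for $M$ and $\Lambda$ by monotone convergence.

It therefore suffices to prove the inequalities of Lemma 3.2, Theorem 3.3 and Lemma 3.4 for $0<r<S<\infty$. Write

$$\omega(s)=\frac1s-\frac1S .$$

## Appendix B. Proofs

### B.1. Proof of Lemma 3.2

We use the transport argument of Cordero-Erausquin (2002). Fix $r\ge0$, and let $w(s)$ be the maximal correlation between $\nu_r$ and $\nu_s$. It is Lipschitz in $s$, since $\mathcal W_2(\nu_s,\nu_{s'})\le|s-s'|\,\|X\|_{L^2}$.

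Let $s>r$ be a point of differentiability of $w$, and let $\nabla u$ be the OT map from $\nu_s$ to $\nu_r$. For every $s'\ge0$,

$$w(s')\ge\mathbb E\langle\nabla u(Y_s),\,s'X+Z\rangle,$$

with equality at $s'=s$. Hence $w'(s)=\mathbb E\langle\nabla u(Y_s),X\rangle$, and

$$w(s)-sw'(s)=\mathbb E\langle\nabla u(Y_s),Z\rangle\ge\mathbb E\operatorname{tr}\nabla^2u(Y_s).$$

The inequality is Gaussian integration by parts conditionally on $X$, together with (F3). To justify it, note that $u$ is finite everywhere because $\nu_s$ has full support. Also $\nabla u(sx+\cdot)\in L^2(\gamma)$ for $\mu$-almost every $x$, so a smooth cutoff can be removed in the limit.

Next, $\operatorname{tr}Q\ge n+\log\det Q$ for $Q\succ0$. By (F2) and (F3),

$$\mathbb E\log\det\nabla^2u(Y_s)=H(\nu_r)-H(\nu_s)=\mathcal I(r)-\mathcal I(s).$$

Since $\Gamma_{\rm ot}(r,s)=(w(s)-n)/s-r\,\mathbb E|X|^2$, we obtain

$$\partial_s\Gamma_{\rm ot}(r,s)=\frac{n-w+sw'}{s^2}\le\frac{\mathcal I(s)-\mathcal I(r)}{s^2}\qquad\text{for a.e. }s>r. \tag{6}$$

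For $r>0$, the gain vanishes at $s=r$. Integrate (6) and apply (4). ∎

### B.2. Proof of Theorem 3.3

**Step 1: the identity (2).** The field $m_s$ is monotone, so the distance between two solutions of (1) does not increase when $s$ decreases. At least one solution exists on $(0,\infty)$, so every solution extends backwards to time $r$. Thus the backward flow $\Phi_{r,s}$ from time $s$ to time $r$ is a smooth 1-Lipschitz map on $\mathbb R^n$.

Put $K_{r,s}=D\Phi_{r,s}(U_s)$. Gaussian integration by parts gives

$$\mathbb E\langle U_r,N_s(U_s)\rangle=\mathbb E\langle\Phi_{r,s}(Y_s),Z\rangle=\mathbb E\operatorname{tr}K_{r,s}.$$

By (5),

$$\frac{\mathbb E\langle U_r,U_S\rangle}{S}=\frac nr+r\,\mathbb E|X|^2-\int_r^S\mathbb E\operatorname{tr}K_{r,s}\,\frac{ds}{s^2}.$$

Subtracting $\mathbb E\langle Y_r,Y_S\rangle/S=n/S+r\,\mathbb E|X|^2$ proves (2).

**Step 2: singular values.** Fix a trajectory, and write $A=A_s(U_s)$ and $K=K_{r,s}$. The matrix $J=K^{-1}$ solves $sJ'=AJ$ with $J(r)=I$. Hence $G=K^\top K$ solves

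$$sG'=-(AG+GA).$$

The ordered singular values $k_i(s)$ of $K$ are positive and Lipschitz on $[r,S]$. By first-order perturbation theory, for almost every $s$ there is an orthonormal eigenbasis $(e_i)$ of $G$ with $(k_i^2)'=e_i^\top G'e_i$. Within a multiple eigenspace, one diagonalizes the compression of $G'$. Therefore

$$sk_i'=-a_ik_i,\qquad a_i=e_i^\top Ae_i\ge0,\qquad k_i(r)=1 .$$

In particular $0<k_i\le1$, and $a_i=-sk_i'/k_i$ is measurable. The trace is at most the sum of the singular values, and $\lambda$ is concave. So

$$\operatorname{tr}(I-K)\ge\sum_i(1-k_i),\qquad \sum_i\lambda(a_i)\ge\operatorname{tr}\lambda(A). \tag{7}$$

**Step 3: a scalar inequality.** We claim that if $sk'=-ak$ with $a\ge0$ and $k(r)=1$, then

$$\int_r^S(1-k)\frac{ds}{s^2}\ \ge\ \int_r^S\omega\,\lambda(a)\frac{ds}s. \tag{8}$$

Write $k=\cos\theta$ with $0\le\theta<\pi/2$. The tangent to $\lambda$ at $\sin^2\theta$ has slope and intercept

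$$p(k)=\frac{\cos\theta}{1+\sin\theta},\qquad R(k)=\lambda(\sin^2\theta)-p(k)\sin^2\theta.$$

We have $R(1)=0$ and $dp/d\theta=-1/(1+\sin\theta)$. It follows that

$$\frac{dR}{dk}=-\frac{\sin\theta}{1+\sin\theta}.$$

Thus $R\ge0$, and along the path $s\frac d{ds}R(k)=(k-p(k))\,a$. By concavity,

$$\lambda(a)\le p(k)\,a+R(k)=s\frac d{ds}\big(1-k-R(k)\big)+R(k).$$

Multiply by $\omega/s$ and integrate by parts. The boundary terms vanish because $k(r)=1$ and $\omega(S)=0$. This gives

$$\int_r^S\omega\,\lambda(a)\frac{ds}s\le\int_r^S\big(1-k-R(k)\big)\frac{ds}{s^2}+\int_r^S\omega\,R(k)\frac{ds}s .$$

Since $\omega\le1/s$ and $R\ge0$, (8) follows.

Sum (8) over $i$, apply (7) and take expectations. By (2) and $U_s\sim\nu_s$, we get $\Gamma_{\rm pf}(r,S)\ge\Lambda(r,S)$.

**Step 4: Gaussian data.** A covariance eigenvalue $v^2>0$ gives the eigenvalue $\sin^2\theta$ of $A_s$, where $\tan\theta=sv$. By (3),

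$$\frac{\lambda(\sin^2\theta)}{\sin^2\theta}=\frac d{d\theta}\Big(2\tan\frac\theta2+\theta\cot\theta\Big). \tag{9}$$

Since $ds/s^2=v\,d\theta/\sin^2\theta$, this eigenvalue contributes $v(2-1)=v$ to $\Lambda$. The OT map is affine, with linear part the square root of the covariance. So $\Gamma_{\rm ot}=\sum_iv_i=\Lambda$, which forces equality. ∎

### B.3. Proof of Lemma 3.4

We need a constraint on the spectra of $A_s$, and a test function adapted to it. Below, $\chi'$ denotes the right derivative.

**Lemma B.1.** *Let $\chi$ be convex and Lipschitz on $[0,\infty)$. With $A=A_s(Y_s)$, put*

$$\varphi(s)=\mathbb E\operatorname{tr}\chi(A),\qquad \psi(s)=2\,\mathbb E\operatorname{tr}\big[\chi'(A)(A-A^2)\big].$$

*Then $\varphi(s)-\varphi(r)\ge\int_r^s\psi(q)\,dq/q$ for $0<r<s$.*

*Proof.* In (F4), both $\mathbb E[XX^\top\mid\mathcal F_t]$ and $b_tb_t^\top-\int^tC_\tau^2\,d\tau$ are martingales. Hence so is $C_t+\int^tC_\tau^2\,d\tau$.

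The matrix $P_t=tC_t$ has the law of $A_{\sqrt t}(Y_{\sqrt t})$. It has continuous paths for $t>0$, so by (F1) it is continuous in every $L^p$, $p<\infty$. The product rule gives

$$\mathbb E[P_{t+\delta}-P_t\mid\mathcal F_t]=\mathbb E\Big[\int_t^{t+\delta}(P_\tau-P_\tau^2)\frac{d\tau}\tau\ \Big|\ \mathcal F_t\Big].$$

For positive semidefinite $P,Q$, Klein's inequality states that

$$\operatorname{tr}\chi(Q)\ge\operatorname{tr}\chi(P)+\operatorname{tr}[\chi'(P)(Q-P)].$$

It follows from the scalar tangent inequality by expanding in eigenbases of $P$ and $Q$.

Apply it to $P_t$ and $P_{t+\delta}$, take expectations, and let $\delta\downarrow0$. The continuous function $t\mapsto\varphi(\sqrt t)$ then has lower right Dini derivative at least $\psi(\sqrt t)/(2t)$ at every $t>0$. This bound is locally bounded, so the function is locally the sum of a nondecreasing function and a linear one. Its increments therefore dominate the integral of its almost-everywhere derivative. Substituting $t=q^2$ finishes the proof. ∎

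**Lemma B.2.** *Let $c=0.63$. There is a convex function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $-0.37\le\chi'\le-0.19$ such that*

$$\lambda(a)\ge ca+\chi(a)-2a(1-a)\chi'(a)\qquad\text{for all }a\ge0. \tag{10}$$

*Proof.* **The range $0\le a\le1/4$.** With $a=\sin^2\theta$, define

$$\chi(a)=\tan\theta\,\Big(1+c\theta-2\tan\frac\theta2-\theta\cot\theta\Big).$$

Since $2a(1-a)\partial_a=\sin\theta\cos\theta\,\partial_\theta$, identity (9) gives

$$2a(1-a)\chi'-\chi=ca-\lambda(a). \tag{11}$$

So (10) holds with equality on $[0,1/4)$.

Near zero, $\chi$ is analytic in $\sqrt a$, with expansion $(c-1)a+\frac13a^{3/2}+O(a^2)$. Hence $\chi'(0)=-0.37$ and $\chi''(0+)=+\infty$. Differentiating (11) once and three times gives

$$2a(1-a)\chi''+(1-4a)\chi'=c-\lambda',$$

$$2a(1-a)\chi''''+(5-12a)\chi'''-12\chi''=-\lambda'''.$$

The first equation yields $\frac38\chi''(\frac14-)=c-1/\sqrt3>0$. Also $\lambda''=-1/((1+\sin\theta)\sin2\theta)$, so $\lambda'''>0$ on $(0,1/4]$.

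If $\chi''$ took a negative value, it would have a negative interior minimum. There the left side of the second equation would be positive and the right side negative. Thus $\chi$ is convex on $[0,1/4]$. Direct evaluation and (11) give

$$\chi(\tfrac14)=-0.0652007\pm10^{-7},\qquad \chi'(\tfrac14-)=-0.2268\pm10^{-4}.$$

**The range $a\ge1/4$.** Extend $\chi$ linearly with slope $-0.19$. This preserves convexity, and $\chi(a)\le-0.0177-0.19a$. It remains to show that

$$E(a):=\lambda(a)-0.82a+0.38a^2+0.0177\ge0 .$$

Formula (3) gives the following values, rounded to five decimals.

| $a$ | $\lambda(a)$ | $E(a)$ |
|---|---|---|
| 0.25 | 0.17736 | 0.01381 |
| 0.3 | 0.20530 | 0.01120 |
| 0.4 | 0.25599 | 0.00649 |
| 0.5 | 0.30039 | 0.00309 |
| 0.6 | 0.33891 | 0.00141 |
| 0.7 | 0.37166 | 0.00156 |
| 0.8 | 0.39842 | 0.00332 |
| 0.9 | 0.41850 | 0.00600 |
| 1 | 0.42920 | 0.00690 |

The function $E(a)-0.38a^2$ is concave. So between consecutive nodes, $E$ lies at most $0.38\cdot0.1^2/4=0.00095$ below its chord. Every node value exceeds $0.0013$, and therefore $E>0$ on $[1/4,1]$.

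For $a\ge1$ we have $\lambda(a)=2-\pi/2$, and

$$E(a)\ge0.4292+0.0177-\frac{0.82^2}{4\cdot0.38}>0.004.$$

This proves (10). ∎

*Proof of Lemma 3.4.* Use the function $\chi$ of Lemma B.2 in Lemma B.1. Then

$$-0.37\,s^2\operatorname{mmse}(s)\le\varphi(s)\le0.$$

Divide the inequality of Lemma B.1 by $s^2$ and integrate over $[r,S]$:

$$\int_r^S\omega\psi\,\frac{ds}s\le\int_r^S\varphi\,\frac{ds}{s^2}-\omega(r)\varphi(r)\le\int_r^S\omega\varphi\,\frac{ds}s+0.37\,r\operatorname{mmse}(r).$$

The second step uses the bounds on $\varphi$ and $\omega\le1/s$.

Applying (10) to the eigenvalues of $A_s(Y_s)$ gives

$$\mathbb E\operatorname{tr}\lambda(A_s(Y_s))\ge0.63\,s^2\operatorname{mmse}(s)+\varphi(s)-\psi(s).$$

Multiply by $\omega/s=(1-s/S)/s^2$, integrate, and use the preceding estimate. ∎

### B.4. Proof of Theorem 3.1

Take $r=0$ in Lemma 3.4, Theorem 3.3 and Lemma 3.2. Since the flow is a coupling,

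$$0.63\,M(0,S)\le\Lambda(0,S)\le\Gamma_{\rm pf}(0,S)\le\Gamma_{\rm ot}(0,S)\le M(0,S).\qquad∎$$

### B.5. Proofs of Theorem 3.6 and Corollary 3.7

For $0\le q<q'<\infty$, the flow coupling $(U,V)=(U_q,U_{q'})$ satisfies, by (1) and Cauchy–Schwarz,

$$\frac{\mathbb E|V-U|^2}{q'-q}\le\int_q^{q'}\big(\mathbb E|X|^2-\operatorname{mmse}(s)\big)\,ds. \tag{12}$$

Since $\mathbb E|Y_{q'}-Y_q|^2=(q'-q)^2\,\mathbb E|X|^2$, this is equivalent to

$$\Gamma(U,V)\ge\frac12\Big(1-\frac q{q'}\Big)\int_q^{q'}\operatorname{mmse}(s)\,ds. \tag{13}$$

For the flow, (13) extends to $q'=\infty$ by continuity. It holds for OT couplings too, since their gain is at least as large.

Property (12) is preserved by concatenating finite intervals, because

$$\frac{|x+y|^2}{\ell+\ell'}\le\frac{|x|^2}{\ell}+\frac{|y|^2}{\ell'}\qquad(\ell,\ell'>0).$$

For an infinite last interval, let $(U,V)$ satisfy (12) on $[r,q]$ and let $(V,V')$ satisfy (13) on $[q,\infty]$. Then

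$$\begin{aligned}\Gamma(U,V')&=\Gamma(V,V')+(q-r)\,\mathbb E|X|^2-\mathbb E\langle V-U,V'\rangle\\&\ge\Gamma(V,V')+\frac{q-r}2\,\mathbb E|X|^2-\frac{\mathbb E|V-U|^2}{2(q-r)}\ \ge\ \frac12\int_r^\infty\operatorname{mmse}(s)\,ds.\end{aligned}$$

This proves the first inequality of Theorem 3.6. The second follows from Lemma 3.2, since $1-r/S\ge1-s/S$ for $s\ge r$.

For Corollary 3.7, apply the same Cauchy–Schwarz step to $\langle e,U_s\rangle$ on $[0,S]$. Expanding the square gives

$$\mathbb E\big[\langle e,U_0\rangle\langle e,U_S/S\rangle\big]\ge\frac1S+\frac12\int_0^S\mathbb E\operatorname{Var}(\langle e,X\rangle\mid Y_s)\,ds.$$

Let $S\to\infty$. Positivity holds because every posterior is equivalent to $\mu$. ∎

### B.6. Proofs of Corollaries 3.8 and 3.9

*Corollary 3.8.* Put $q=1/\sigma_T$. The sampler is the hybrid coupling on the grid $0<q<\infty$, so Theorem 3.6 gives the first claim.

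Let $V_0\sim\gamma$ be its seed, optimally coupled with $U_q$. By Cauchy–Schwarz, $\mathbb E\langle V_0,N_s(U_s)\rangle\le n$. So (5) gives

$$\Gamma_T\ge\frac{\mathbb E\langle V_0,U_q\rangle-n}{q}=\Gamma_{\rm ot}(0,q).$$

Integrating (6) with $r=0$, and using $\mathcal I\le\log N$, gives $\Gamma_{\rm ot}-\Gamma_{\rm ot}(0,q)\le(\log N)/q$. ∎

*Corollary 3.9.* The divergence in the definition of $h_i$ is at most $\log(1/\mu_i)$. By convexity it is also at most $\frac{s^2}2\max_j|x_i-x_j|^2$. Hence $h_i$ is finite, and (4) gives $-\sum_i\mu_ih_i=M$.

Let $X'$ be the point $x_i$ that maximizes $\langle Z,x_i\rangle+h_i$, and let $\mu'$ be its law. Let $\nu_s^{\mu'}$ and $\mathcal I_{\mu'}$ be the marginals and the mutual information for data $\mu'$. Then

$$\sum_i\mu_i'\,\mathrm{KL}\big(\mathcal N(sx_i,I)\,\|\,\nu_s\big)=\mathcal I_{\mu'}(s)+\mathrm{KL}(\nu_s^{\mu'}\|\nu_s)\ge\mathcal I_{\mu'}(s).$$

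Lemma 3.2 and (4), applied to $\mu'$, now give $\mathbb E\langle Z,X'\rangle\le-\sum_i\mu_i'h_i$. This says that $\mathbb E\max_i\{\langle Z,x_i\rangle+h_i\}\le0$, so $D(h)\le M$.

Weak duality gives $\Gamma_{\rm ot}\le D(h)$, and Theorem 3.1 gives $0.63\,D(h)\le0.63\,M\le\Gamma_{\rm pf}$. ∎
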